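# One-Sided Approximation in Neural Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convex combination of sigmoid units on $\mathbb R^d$ can be approximated to mean error $\epsilon$ with $O(1/\epsilon^2)$ hidden units, whatever the dimension. This paper asks how many units are needed if the network may never underestimate its target, a constraint proposed by Koiran and Shawe-Taylor [12] for building confidence intervals. For small $\epsilon\ge 1/\mathrm{poly}(d)$ the answer is $\Theta(d/\epsilon^2)$. More generally, if an underestimate costs $A$ times as much as an overestimate, the worst-case error of $n\le\mathrm{poly}(d)$ units is of order $\sqrt{\min(n,d,\log A)/n}$. The lower bound allows arbitrary weights and a different activation function in every unit. It holds for a fixed product distribution, and a version with logarithmic losses holds for Gaussian inputs. It also shows that the factor $\sqrt d$ in Barron's uniform approximation theorem is necessary.

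## 1 Introduction

One attraction of networks with one hidden layer is that their approximation rate does not depend on the number of inputs. By the theorem of Maurey, Jones [11] and Barron [2], a convex combination of sigmoid units is within $1/\sqrt n$, in $L^2$, of a network with $n$ units.

Koiran and Shawe-Taylor [12] base an incremental algorithm on this rate. Elsewhere in the same paper they point out that linear programming can train one network $F^+$ to stay above the data and another, $F^-$, to stay below. The pair gives a confidence interval for the target. The reliability of such intervals has been studied [3]. We are concerned with their width: *does the dimension-free rate survive the one-sided constraint?*

An upper bound is easy. Barron [1] showed that the rate $1/\sqrt n$ also holds in the uniform norm, with a constant that can be taken of order $\sqrt d$ (see also [4, 9]). Raising the output threshold then gives a one-sided error $O(\sqrt{d/n})$. This looks wasteful, since it pays on every input for the error made on the worst one.

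The lower bounds known to us for this class [1, 14, 16, 17] cannot decide the matter. They bound the $L^2$ error, and so never exceed $1/\sqrt n$. They identify the exponent in the rate $n^{-1/2-1/(2d)}$ for fixed $d$, which is also attained uniformly [13, 16], but they do not detect a factor growing with $d$. There is a similar gap for sparse trigonometric approximation in $L^r$, where the upper and lower bounds of [15] differ by a factor $\sqrt r$.

Our results are as follows. In this summary $n$ is at most a fixed power of $d$.

1. If underestimates cost $A$ times as much as overestimates, $2\le A\le\infty$, the worst-case error has order $\sqrt{\min(n,d,\log A)/n}$ (Theorems 3.1 and 3.6). Raising the threshold is therefore optimal, and never underestimating multiplies the number of units by $d$.

2. For $n\ge d$ and small $\delta$, the narrowest intervals $[F^-,F^+]$ of confidence $1-\delta$ have worst-case mean width of order $\sqrt{\min(d,\log(1/\delta))/n}$ (Corollary 1).

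3. The uniform bound $\sqrt{d/n}$ and the $L^r$ bound $\sqrt{r/n}$ of Darken et al. [5] have the optimal dependence on $d$ and on $r\le d$ (Corollary 2).

4. For Gaussian inputs, the quadratic error of networks that never underestimate obeys the same lower bound, up to a factor $\log^{3/2}d$ (Theorem 4.1).

Several ingredients are borrowed. Densities with compactly supported Fourier transform were used against shallow networks by Eldan and Shamir [6], and in product form by Venturi et al. [20]. Gaining a factor $\sqrt d$ by optimising one block of signs is familiar from discrepancy theory [7]. Random restrictions come from circuit complexity [8]. The rank argument of Section 4 is a variant of the catalecticant bound for sums of powers [10].

Section 2 contains the definitions. Section 3 proves the first three results and Section 4 the last. We end with the questions that remain.

## 2 Definitions

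Fix an odd nondecreasing function $\phi:\mathbb R\to[-1,1]$ with $\phi(+\infty)=1$, such as the sign function, $\tanh$, or the linear bounded sigmoid of [12]. Let $G$ be the set of units $x\mapsto\phi(\langle w,x\rangle-\theta)$ on $\mathbb R^d$. Targets belong to its convex hull $co(G)$. Note that $G=-G$.

The class $\mathcal N_n$ consists of all functions
$$F(x)=\sum_{j=1}^n\psi_j(\langle w_j,x\rangle),$$
where the $w_j$ are arbitrary and the $\psi_j$ are Borel functions of at most polynomial growth. Output weights and thresholds are absorbed in the $\psi_j$.

For an input distribution $\mu$ and $2\le A\le\infty$, the *asymmetric error* is
$$E_A(F,f)=\int(F-f)_+\,d\mu+A\int(f-F)_+\,d\mu .$$
Thus $E_\infty$ is the mean of $F-f$ when $F\ge f$ almost everywhere, and is infinite otherwise.

Take a nonzero, smooth, even, nonnegative function supported in $[-1/10,1/10]$. Let $\rho$ be the square of its Fourier transform, normalised to have integral 1. This is an even Schwartz density whose characteristic function is nonnegative and supported in $[-1/5,1/5]$. We write $\mu_d$ for the law of $d$ independent inputs with density $\rho$.

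The letters $c,C,d_0$ denote positive constants depending at most on $\phi$ and $\rho$. In the lower bounds, $d,k,n,p,K$ are integers with
$$d\ge d_0,\qquad 1\le k\le\sqrt d/32,\qquad n\le d^k,\qquad 1\le p\le\min(n,d/2),\qquad K=32k. \tag{1}$$

For a finite set $X\subset\mathbb R^J$ put $b(X)=\mathbb E\max_{x\in X}\sum_j s_jx_j$, where the $s_j$ are independent uniform signs. We use two standard facts [18, Section 5.3].

- **Contraction.** Applying a 1-Lipschitz map $\tau$ with $\tau(0)=0$ to every coordinate does not increase $b(X)$.
- **Sudakov minoration.** If distinct points of $X$ are at Euclidean distance at least $a$, and all coordinates are at most $a'$ in absolute value, then $b(X)\ge c\min(a\sqrt{\log|X|},\,a^2/a')$.

## 3 Sharp bounds on the asymmetric error

We first recall what sampling gives. We then prove a lower bound for sparse trigonometric polynomials, and transfer it to networks by a positive operator.

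### 3.1 Raising the output threshold

**Theorem 3.1** *For every $\mu$, every $f\in co(G)$, and all $n\ge1$ and $2\le A\le\infty$, there is a network $F=\theta+\frac1n\sum_{j=1}^ng_j$ with $g_j\in G$ and*
$$E_A(F,f)\le C\sqrt{\min(n,d,\log A)/n}.$$

**Proof.** Draw the $g_j$ independently according to the convex weights of $f$, and put $Z=f-\frac1n\sum g_j$. For each $x$ and $u>0$, Hoeffding's inequality gives $\Pr(Z(x)>u)\le e^{-nu^2/2}$. For finite $A$ take $\theta=\sqrt{2\log A/n}$. Then
$$A\,\mathbb E(Z(x)-\theta)_+\le\sqrt{\pi/(2n)},\qquad \mathbb E(\theta-Z(x))_+\le\theta+1/\sqrt n .$$
Integrating over $x$ gives the bound with $\log A$.

The maps $(w,\theta)\mapsto\phi(\langle w,x\rangle-\theta)$, indexed by $x$, form a class of pseudo-dimension at most $d+1$. Hence $\mathbb E\sup_x|Z(x)|\le C\sqrt{d/n}$ [19, Theorems 2.6.7 and 2.14.1]. Also $|Z|\le2$. The choice $\theta=\sup|Z|$ makes $F\ge f$ everywhere and gives the other two bounds. $\square$

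### 3.2 Sparse trigonometric polynomials

Let $q=d-p$. In this section functions depend on $s\in\{-1,1\}^p$ and $z\in(\mathbb R/2\pi\mathbb Z)^q$, both uniformly distributed. Put
$$W(V)=\mathbb E_z\max_sV(s,z).$$
For a tuple $g=(g_1,\dots,g_p)$ of functions of $z$, let
$$t_g(s,z)=\frac1p\sum_{i=1}^ps_ig_i(z),\qquad \|g\|_r^r=\frac1p\sum_{i=1}^p\mathbb E|g_i|^r .$$

#### 3.2.1 One function cannot serve many targets

**Lemma 3.2** *For every $B\ge1$ there is $c(B)>0$ with the following property. Let $h\ge1$ and $\delta>0$, and let $\mathcal H$ be a set of at most $e^h$ continuous real functions of $z$. Let $\mathcal A\subset\mathcal H^p$ have at least $\max(4,e^{ph/B})$ elements. Assume that $\|g\|_4\le B\delta$ and $\|g-g'\|_2\ge\delta$ for all distinct $g,g'\in\mathcal A$. Then every continuous real $U$ with $\mathbb E_sU(s,z)=0$ for all $z$ satisfies*
$$\max_{g\in\mathcal A}W(t_g-U)\ge c(B)\,\delta .$$

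**Proof.** Call the maximum $\epsilon$. Let $\ell=4B^2$, and let $\tau$ truncate real numbers to $[-\ell\delta,\ell\delta]$. Since $|y-\tau(y)|\le y^2/(\ell\delta)$, we have $\|g-\tau g\|_2\le\delta/4$ on $\mathcal A$. Hence $\|\tau g-\tau g'\|_2^2\ge\delta^2/4$ for distinct $g,g'\in\mathcal A$.

Draw independent points $z_1,\dots,z_M$, where $M=\lceil2048\,\ell^4h\rceil$. For $u,u'\in\mathcal H$ the function $(\tau u-\tau u')^2$ takes values in $[0,4\ell^2\delta^2]$. By Hoeffding's inequality, its sample mean falls more than $\delta^2/8$ below its expectation with probability at most $e^{-M/(512\ell^4)}\le e^{-4h}$. There are at most $e^{2h}$ pairs $u,u'$. So with probability greater than $3/4$,
$$\sum_{i,l}\bigl(\tau g_i(z_l)-\tau g_i'(z_l)\bigr)^2\ge pM\delta^2/8\quad\text{for all distinct }g,g'\in\mathcal A. \tag{2}$$

The function $D_g(z)=\max_s(t_g-U)(s,z)$ is nonnegative, because $t_g-U$ has mean zero in $s$. By Markov's inequality, each $g$ satisfies
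$$\sum_lD_g(z_l)\le4M\epsilon \tag{3}$$
with probability at least $3/4$. Therefore, with probability at least $1/2$, the set $\mathcal A'$ of tuples satisfying (3) contains at least half of $\mathcal A$. Fix a sample for which this and (2) both hold.

For any sign vectors $s^1,\dots,s^M$ and any $g\in\mathcal A'$, inequality (3) gives
$$\sum_{i,l}s^l_i\,g_i(z_l)\le p\sum_lU(s^l,z_l)+4pM\epsilon .$$
Maximise over $g$ and average over the signs. The term in $U$ disappears. By contraction, the set $X=\{(\tau g_i(z_l))_{i,l}:g\in\mathcal A'\}$ has $b(X)\le4pM\epsilon$.

On the other hand, $\log|X|\ge ph/(2B)$, which is at least a constant depending on $B$ times $pM$. Sudakov minoration, with $a=\delta\sqrt{pM/8}$ and $a'=\ell\delta$, gives $b(X)\ge c'(B)\,pM\delta$. Comparing the two bounds proves the lemma. $\square$

#### 3.2.2 A hard polynomial

A *character* is a function $\prod_{i\in S}s_i\cdot e^{\mathrm i\langle\zeta,z\rangle}$ with $\zeta\in\mathbb Z^q$. Its *support* is the set of variables on which it depends. A real function is *$r$-sparse* if it is a linear combination of at most $r$ characters, each with $S\ne\emptyset$ and $|\zeta|_\infty\le K$.

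Let $\Xi$ be the set of vectors in $\{0,1\}^q$ with exactly $K$ ones. By (1), $|\Xi|\ge(q/K)^K\ge d^{K/4}$.

**Theorem 3.3** *There is an absolute constant $c_0>0$ such that the following holds under (1). Let $m\ge1$ be an integer with $N=pm\le d^{K/8}$. There are signs $\sigma_{ij}$ and vectors $\xi_{ij}\in\Xi$ for which*
$$t(s,z)=\frac1N\sum_{i=1}^p\sum_{j=1}^m\sigma_{ij}\,s_i\sin\langle\xi_{ij},z\rangle \tag{4}$$
*satisfies $W(t-U)\ge c_0/\sqrt m$ for every $c_0N$-sparse $U$.*

**Proof.** Let $0<\eta\le10^{-6}$. Suppose that every choice of $(\sigma,\xi)$ admits an $\eta N$-sparse $U$ with $W(t-U)\le\eta/\sqrt m$, and fix one such $U$ for each choice. We show that $\eta$ is bounded below by an absolute constant.

The function $t-U$ has mean zero and $\mathbb E(t-U)_+\le W(t-U)\le1$. Thus $\mathbb E|U|\le3$, and all coefficients of $U$ have modulus at most 3.

*Restriction.* Choose $(\sigma,\xi)$ uniformly at random. Independently, form a set $R$ by keeping each of the $d$ variables with probability $1-1/(200K)$. Let $V^R$ be the average of $V$ over the variables outside $R$. This operation deletes the characters whose support is not contained in $R$, and it does not increase $W$.

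We have $t^R=t_g$, where $g_i$ is the sum of $m^{-1}\sigma_{ij}\sin\langle\xi_{ij},z\rangle$ over those $j$ for which the term $(i,j)$ of (4) survives. Call $(i,j)$ *clean* if it survives and $\xi_{ij}\ne\xi_{ij'}$ for all $j'\ne j$. Consider three events:

- (a) $\|g\|_4^4\le30/m^2$.
- (b) At least $3N/4$ pairs are clean.
- (c) The supports of the characters of $U^R$ have total size at most $2000K\eta N$.

Averaging over the signs gives $\mathbb E\|g\|_4^4\le3/m^2$. A pair fails to be clean with probability at most $(K+1)/(200K)+m/|\Xi|\le0.02$. A character with support size $j$ contributes $j(1-1/(200K))^j\le200K$ to the expected total in (c). By Markov's inequality each event fails with probability at most $0.1$. We can therefore fix $R$ so that all three hold for at least half of the choices $(\sigma,\xi)$.

*Counting.* For these choices, round the real and imaginary parts of the coefficients of $U^R$ to the nearest multiples of $N^{-2}$. Let $U'$ be the real part of the result. Then $\mathbb E_sU'=0$ and $|U'-U^R|\le\eta/N$, so
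$$W(t_g-U')\le2\eta/\sqrt m. \tag{5}$$

Each rounded coefficient has at most $(6N^2+1)^2\le d^K$ possible values. The characters can be described by listing their variables and exponents, with separators. By (c), this takes a word of length at most $2001K\eta N$ over an alphabet of size $2Kd+2\le d^2$, including a blank. Hence there are at most $d^{5000\eta KN}$ possible functions $U'$. One of them is shared by a set $\mathcal S$ of choices which satisfy (a)–(c) and have total probability at least $\frac12d^{-5000\eta KN}$.

*Packing.* Let $\delta=1/\sqrt{8m}$. Fix a choice $(\sigma',\xi')\in\mathcal S$, with tuple $g'$. Consider any choice in $\mathcal S$ whose tuple satisfies $\|g-g'\|_2<\delta$.

The functions $\sqrt2\sin\langle\xi,z\rangle$, $\xi\in\Xi$, are orthonormal. So each clean pair with $\xi_{ij}\notin\{\xi'_{i1},\dots,\xi'_{im}\}$ contributes $1/(2pm^2)$ to $\|g-g'\|_2^2$, and there are fewer than $N/4$ such pairs. By (b), at least $N/2$ pairs have $\xi_{ij}\in\{\xi'_{i1},\dots,\xi'_{im}\}$. The probability of this is at most
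$$2^N(m/|\Xi|)^{N/2}\le2^Nd^{-KN/16}.$$
A maximal $\delta$-separated set $\mathcal A$ of tuples arising from $\mathcal S$ therefore has
$$|\mathcal A|\ge2^{-N-1}d^{(1/16-5000\eta)KN}\ge d^{KN/32}\ge4 .$$

All the $g_i$ lie in a set of at most $(2|\Xi|+1)^m\le e^h$ functions, where $h=2Km\log d$. Thus $|\mathcal A|\ge e^{ph/64}$, and (a) gives $\|g\|_4\le64\delta$. Lemma 3.2 and (5) now give $2\eta\ge c(64)/\sqrt8$. Any sufficiently small $c_0$ therefore has the required property. $\square$

### 3.3 From networks to polynomials

Let $\Phi(y)=\sum_{|j|\le K}\bigl(1-\frac{|j|}{K+1}\bigr)e^{\mathrm ijy}\ge0$ be the Fejér kernel. For $H\in L^1(\mu)$ define
$$TH(s,z)=\int H(x)\prod_{i=1}^p(1+s_i\cos x_i)\prod_{l=1}^q\Phi(x_{p+l}-z_l)\,d\mu(x),$$
and put $T^\circ H=TH-\mathbb E_sTH$. The operator $T$ is positive, and $\mathbb E_{s,z}TH=\int H\,d\mu$.

**Lemma 3.4** *For all integrable $f$ and $F$, we have $W(T^\circ f-T^\circ F)\le E_{2^p}(F,f)$.*

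**Proof.** Let $H=f-F$. By positivity,
$$\max_sTH\le\sum_sT(H_+)=2^p\,\mathbb E_sT(H_+),\qquad -\mathbb E_sTH\le\mathbb E_sT((-H)_+).$$
Add these inequalities and average over $z$. $\square$

Write $\hat H(v)=\int He^{-\mathrm i\langle v,x\rangle}d\mu$ and $Q=\{-1,0,1\}^p\times\{-K,\dots,K\}^q$. Expanding the kernel gives
$$TH=\sum_{v\in Q}a_v\hat H(v)\chi_v, \tag{6}$$
where
$$a_v=\prod_{i\le p}\Bigl(1-\frac{|v_i|}2\Bigr)\prod_{l>p}\Bigl(1-\frac{|v_l|}{K+1}\Bigr),\qquad \chi_v=\prod_{i\le p}s_i^{|v_i|}\prod_{l\le q}e^{\mathrm iv_{p+l}z_l}.$$
The function $T^\circ H$ consists of the terms with $(v_1,\dots,v_p)\ne0$.

We now define the target. Let $\Gamma_X$ denote the characteristic function of a random variable $X$. There is a symmetric random variable $\Theta$ with $\phi(y)=\mathbb E\,\mathrm{sign}(y-\Theta)$ for almost every $y$. Fix $\beta>0$ such that $\Gamma_\Theta(\lambda/\beta)\ge1/2$ for $0\le\lambda\le2$. Given the polynomial $t$ of Theorem 3.3, let $u_{ij}=(e_i,\xi_{ij})\in\{0,1\}^d$ and
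$$f(x)=\frac1N\sum_{i,j}\sigma_{ij}\,\phi(\beta\langle u_{ij},x\rangle)\in co(G). \tag{7}$$

Let $\mu$ be either $\mu_d$ or the Gaussian law $N(0,\omega^2I)$ with $\omega\ge20$. All the $\langle u_{ij},x\rangle$ have the law of one symmetric variable $Y$. Put $\kappa=\mathbb E[\phi(\beta Y)\sin Y]$ and $\alpha=(1-\frac1{K+1})^K\ge1/e$.

The unit $H=\phi(\beta\langle u_{ij},\cdot\rangle)$ has $\hat H(\pm u_{ij})=\mp\mathrm i\kappa$. The two terms $v=\pm u_{ij}$ of (6) therefore add up to
$$\alpha\kappa\,s_i\sin\langle\xi_{ij},z\rangle. \tag{8}$$

**Lemma 3.5** *For both distributions, $\kappa\ge c/\sqrt{\mathrm{Var}\,Y}$.*

**Proof.** The integral $\frac2\pi\int_0^\infty\frac{\sin\lambda y}\lambda d\lambda$ converges boundedly to $\mathrm{sign}(y)$. By the symmetry of $Y$ and $\Theta$,
$$\kappa=\frac1\pi\int_0^\infty\Gamma_\Theta(\lambda/\beta)\,\frac{\Gamma_Y(\lambda-1)-\Gamma_Y(\lambda+1)}\lambda\,d\lambda .$$
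Let $V=\mathrm{Var}\,Y$. Then $\Gamma_Y(\lambda)\ge1-V\lambda^2/2$, and $V>25$ in both cases. The integrand is nonnegative on $(0,2]$, and is at least $1/16$ when $|\lambda-1|\le V^{-1/2}$. The integral over $\lambda>2$ vanishes for $\mu_d$. In the Gaussian case it has modulus at most $e^{-V/2}$, with $V\ge400$. $\square$

### 3.4 The lower bound

The following is the main result. Together with Theorem 3.1, and with $p=\min(n,\lfloor d/2\rfloor,\lfloor\log_2A\rfloor)$, it determines the worst-case value of $E_A$ up to a factor $O(k)$.

**Theorem 3.6** *Assume (1) and let $\mu=\mu_d$. There is $f\in co(G)$ such that for every $F\in\mathcal N_n$ and every $A\ge2^p$,*
$$E_A(F,f)\ge\frac ck\sqrt{\frac pn}.$$
*The target is an average of $O(kn)$ units, each with $32k+1$ nonzero weights of absolute value $\beta$.*

**Proof.** Say that $v\in\mathbb Z^d$ is *near* $w$ if $|v-\lambda w|_\infty\le1/5$ for some real $\lambda$. Consider the image of the complex measure $e^{-\mathrm i\langle v,x\rangle}\mu_d(dx)$ under $x\mapsto\langle w,x\rangle$. Its Fourier transform at $\lambda$ is the characteristic function of $\mu_d$ at $\lambda w-v$. If $v$ is not near $w$, this vanishes for all $\lambda$, so the image measure is zero. Hence $\hat H(v)=0$ for every integrable $H=\psi(\langle w,\cdot\rangle)$.

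Only $v=0$ is near $w=0$. For $w\ne0$, rescale so that $w_l=|w|_\infty=1$ for some $l$. If $v$ is near $w$, then $|\lambda-v_l|\le1/5$ and so $|v-v_lw|_\infty\le2/5$. Thus $v_l$ determines $v$. At most $2K$ nonzero points of $Q$ are therefore near $w$, and by (6),
$$T^\circ F\text{ is }2Kn\text{-sparse for every }F\in\mathcal N_n .$$

Take $m=\lceil2Kn/(c_0p)\rceil$. Then $N=pm\le CKn\le d^{K/8}$, so Theorem 3.3 applies. Define $f$ by (7). The points near $u_{ij}$ are its integer multiples, of which only $0$ and $\pm u_{ij}$ lie in $Q$. By (8), $T^\circ f=\alpha\kappa t$. Lemma 3.5 gives $\kappa\ge c/\sqrt K$. Whenever $T^\circ F$ is $2Kn$-sparse, we thus have
$$W(T^\circ f-T^\circ F)\ge\frac{\alpha\kappa c_0}{\sqrt m}\ge\frac ck\sqrt{\frac pn}. \tag{9}$$
Lemma 3.4 completes the proof. $\square$

### 3.5 Confidence intervals and other norms

The proof of Theorem 3.1 gives, for any $\mu$, two networks of $n$ units that enclose $f$ with probability at least $1-\delta$ and differ by $O(\sqrt{\min(d,\log(2/\delta))/n})$. This width cannot be improved.

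**Corollary 1** *Assume (1), with $n\ge d$ and $\mu=\mu_d$, and let $0\le\delta\le n^{-8}$. There is $f\in co(G)$ with the following property. If $F^\pm\in\mathcal N_n$ have $L^2$ norms at most $n$, and $F^-\le f\le F^+$ with probability at least $1-\delta$, then*
$$\int|F^+-F^-|\,d\mu\ge\frac ck\sqrt{\frac{\min(d,\log(1/\delta))}n}.$$
*For $\delta=0$ the condition on the norms is not needed.*

**Proof.** The case $\delta=0$ follows directly from Theorem 3.6. Otherwise take $p=\lfloor\min(d/2,\frac14\log_2(1/\delta))\rfloor$. By Cauchy–Schwarz, $(f-F^+)_+$ and $(F^--f)_+$ have integrals at most $2n\sqrt\delta$. Hence
$$E_{2^p}(F^+,f)\le\int|F^+-F^-|\,d\mu+(2^p+1)\,2n\sqrt\delta .$$
The last term is at most $4n\delta^{1/4}\le4/n$. Since $k\le\sqrt n$ and $p\ge\log d$, this is less than half the bound of Theorem 3.6. $\square$

**Corollary 2** *Assume (1).*

*(i) The target of Theorem 3.6 satisfies $\|F-f\|_{L^r(\mu_d)}\ge\frac ck\sqrt{p/n}$ for all $r\ge p$ and $F\in\mathcal N_n$.*

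*(ii) There is $f'\in co(G)$ with $\sup_{[-1,1]^d}|F-f'|\ge\frac ck\sqrt{\min(n,d)/n}$ for all $F\in\mathcal N_n$.*

**Proof.** For $\mu_d$ we have $T1=1$, so Jensen's inequality gives $\|TH\|_r\le\|H\|_r$. Bounding a maximum over $s$ by an $\ell^r$ norm gives, for $p\le r\le\infty$,
$$W(T^\circ H)\le(2^{p/r}+1)\|H\|_r\le3\|H\|_r. \tag{10}$$
With (9), this proves (i).

For (ii), take $p=\min(n,\lfloor d/2\rfloor)$ and let $\epsilon$ be the right side of (9). Suppose that for every integer $R\ge1$ some $F_R\in\mathcal N_n$ is within $\epsilon/4$ of $f$ on $[-R,R]^d$. Its weight vectors $w_j^R$ may be taken of length 1. Along a subsequence, $w^R_j\to w_j$, and $F_R1_{[-R,R]^d}$ converges weak-* in $L^\infty$ to some $F$ with $\|F-f\|_\infty\le\epsilon/4$.

Given vectors $h_j\perp w_j$, choose $h_j^R\perp w_j^R$ converging to them. We have $\partial_{h_1^R}\cdots\partial_{h_n^R}F_R=0$ as distributions, and hence $\partial_{h_1}\cdots\partial_{h_n}F=0$. If $\zeta$ lies on none of the lines $\mathbb Rw_j$, the $h_j$ can be chosen with $\prod_j\langle h_j,\zeta\rangle\ne0$. So the distributional Fourier transform of $F$ is supported on these lines.

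The density of $\mu_d$ is a Schwartz function with Fourier support in $[-1/5,1/5]^d$. It follows that $\hat F(v)=0$ unless $v$ is near some $w_j$. Thus $T^\circ F$ is $2Kn$-sparse, and (9) and (10) give $\epsilon\le3\epsilon/4$, a contradiction. Therefore $f'(x)=f(Rx)$ works for some $R$. $\square$

## 4 Gaussian inputs

The distribution $\mu_d$ was chosen to make $T^\circ F$ exactly sparse. For the standard Gaussian law $\gamma$, each unit contributes a little at other frequencies, and large output weights can amplify these contributions. We therefore need an argument that treats the network as a whole.

**Theorem 4.1** *Assume (1) and let $\mu=\gamma$. There is $f\in co(G)$ such that for every $A\ge2^p$ and every $F\in\mathcal N_n$ with $\|F\|_2\le d^k$,*
$$E_A(F,f)\ge\frac c{k^3\log^{3/2}d}\sqrt{\frac pn}.$$
*The same lower bound holds for $\|F-f\|_2$, for every $F\in\mathcal N_n$ with $F\ge f$.*

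The condition $\|F\|_2\le d^k$ concerns the function computed, and does not restrict individual weights. The proof rests on the following lemma.

**Lemma 4.2** *Let $F\in\mathcal N_n$ with $\|F\|_{L^2(\gamma)}\le1$, and write $\tilde F(\zeta)=\int Fe^{-\mathrm i\langle\zeta,x\rangle}d\gamma$. Let $r,y>0$ and $D=\lceil2r+3y+2\rceil$. Suppose that points $\zeta_1,\dots,\zeta_M$ satisfy $|\zeta_a|^2\le r$, $|\tilde F(\zeta_a)|\ge e^{-y}$, and*
$$|\zeta_a-\zeta_b|^2>8\bigl(y+\log(2n(D+1))\bigr)\qquad(a\ne b).$$
*Then $M\le n(D+1)$.*

**Proof.** If not, we may assume that $M=n(D+1)+1$. Let $F_D$ be the orthogonal projection of $F$ on the polynomials of degree at most $D$. The Hermite component of degree $j$ of $e^{-\mathrm i\langle\zeta,x\rangle}$ has squared norm $e^{-|\zeta|^2}|\zeta|^{2j}/j!$. The sum of these over $j>D$ is at most $2^{-D}e^{|\zeta|^2}$. By Cauchy–Schwarz, $|\tilde F_D(\zeta_a)|\ge e^{-y}/2$. Also $|\tilde F_D|\le1$ everywhere.

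For $|w|=1$, the Hermite components of $\psi(\langle w,x\rangle)$ are multiples of $\mathrm{He}_j(\langle w,x\rangle)$. The transform of this polynomial is $(-\mathrm i\langle w,\zeta\rangle)^je^{-|\zeta|^2/2}$. Hence
$$\tilde F_D(\zeta)=e^{-|\zeta|^2/2}\sum_{j=1}^nP_j(\langle w_j,\zeta\rangle),$$
where the $P_j$ are polynomials of degree at most $D$. Consider the $M\times M$ matrix with entries
$$e^{-|\zeta_a|^2/4}e^{-|\zeta_b|^2/4}\sum_jP_j\Bigl(\frac{\langle w_j,\zeta_a\rangle+\langle w_j,\zeta_b\rangle}2\Bigr)=e^{-|\zeta_a-\zeta_b|^2/8}\,\tilde F_D\Bigl(\frac{\zeta_a+\zeta_b}2\Bigr).$$
The left side shows that its rank is at most $n(D+1)$. The right side shows that each diagonal entry has modulus at least $e^{-y}/2$, while the moduli of the other entries in its row sum to less than $e^{-y}/2$. The matrix is therefore invertible, a contradiction. $\square$

**Proof of Theorem 4.1.** Let $L=k\log d$ and $\omega^2=400L$. Both $co(G)$ and $\mathcal N_n$ are invariant under dilation, so we may work with $\mu=N(0,\omega^2I)$. Note that $10n\omega^2K^2\le e^{3L}$. We will also use the fact that at most $(2d+1)^j$ integer vectors have squared length at most $j$.

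*The network.* For $v\in Q$ put $b_v=a_v|\hat F(v)|e^{-L}$. Let $\nu(y)$ be the number of $v$ with $b_v\ge e^{-y}$, where $y\ge20L$. Since $a_v\le e^{-|v|_1/(K+1)}$ and $|\hat F(v)|\le e^L$, each such $v$ satisfies
$$|v|^2\le K|v|_1\le2K^2y,\qquad e^{-L}|\hat F(v)|\ge e^{-y}.$$

Apply Lemma 4.2 to $e^{-L}F(\omega\,\cdot)$ at the points $\omega v$, with $r=2\omega^2K^2y$. Here $D+1\le5\omega^2K^2y$ and $\log(2n(D+1))\le3L+\log y\le y$. So a set of these $v$ with pairwise squared distances above $16y/\omega^2=y/(25L)$ has at most $5n\omega^2K^2y$ elements. Taking a maximal such set, we obtain
$$\nu(y)\le5n\omega^2K^2y\,(2d+1)^{\lfloor y/(25L)\rfloor}.$$
In particular $\nu(20L)\le n':=40000\,nK^2L^2$, and $\nu(y)\le e^{y/2}$ for all $y\ge20L$. Hence
$$\sum_{v:\ b_v<e^{-20L}}b_v\le\int_{20L}^\infty\nu(y)e^{-y}dy\le2e^{-10L}.$$
The remaining $v$ form a symmetric set, so their terms in (6) have a real sum. Thus $T^\circ F$ is uniformly within $2e^{-9L}$ of an $n'$-sparse function.

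*The target.* Take $m=\lceil n'/(c_0p)\rceil$. Then $N\le CnK^2L^2\le d^{k+3}\le d^{K/8}$, and we define $f$ by (7).

Consider a unit $H=\phi(\beta\langle u,\cdot\rangle)$, with $u=u_{ij}$, and a point $v\in Q$. Let $\lambda u$ be the orthogonal projection of $v$ on $\mathbb Ru$. Orthogonal Gaussian components are independent, so $|\hat H(v)|\le e^{-\omega^2|v-\lambda u|^2/2}$.

Let $\lambda'$ be an integer nearest to $\lambda$. Then $|\lambda'|\le K$. Also $|v-\lambda'u|\le2|v-\lambda u|$, because $|\lambda-\lambda'|\le|\lambda-v_l|$ for every $l$. The terms of (6) with $v\notin\{0,\pm u\}$ therefore have total modulus at most
$$(2K+1)\sum_{j\ge1}(2d+1)^je^{-\omega^2j/8}\le e^{-9L}.$$
By (8), $T^\circ f$ is uniformly within $e^{-9L}$ of $\alpha\kappa t$.

*The error.* Lemma 3.4 and Theorem 3.3 give
$$E_{2^p}(F,f)\ge\alpha\kappa c_0/\sqrt m-3e^{-9L}.$$
Lemma 3.5 gives $\kappa\ge c/\sqrt{KL}$, and $m\le e^{4L}$. The last term is thus negligible, and
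$$E_{2^p}(F,f)\ge c\,(KL)^{-3/2}\sqrt{p/n}.$$
This is the first assertion.

For the second, suppose that $F\ge f$. If $\|F\|_2\le d^k$, use $\|F-f\|_2\ge E_{2^p}(F,f)$. Otherwise $\|F-f\|_2\ge d^k-1\ge1$. $\square$

## 5 Conclusions

The dimension-free rate depends on allowing errors of both signs. For small $\epsilon\ge1/\mathrm{poly}(d)$, there is a network with $O(d/\epsilon^2)$ units that can be compressed to $O(1/\epsilon^2)$ units at mean error $\epsilon$, but only by a constant factor if the smaller network must stay above it. In the worst case, neither constrained training nor a different activation function improves by more than a constant on sampling the units and raising the output threshold.

Some gaps remain. The bounds of Section 3 differ by a factor of order $\log n/\log d$ when $n$ is superpolynomial in $d$. Some restriction on $n$ is unavoidable, since the exponent improves in fixed dimension [13]. For Gaussian inputs we have not removed the logarithmic factor, nor the condition on $\|F\|_2$ in the bound for $E_A$. Finally, the hard targets come from a counting argument, and we do not have explicit ones.

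## References

[1] A. Barron. Neural net approximation. In *Proc. 7th Yale Workshop on Adaptive and Learning Systems*, 1992.

[2] A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39:930–945, 1993.

[3] M. Campi, G. Calafiore, and S. Garatti. Interval predictor models: identification and reliability. *Automatica*, 45:382–392, 2009.

[4] G. Cheang and A. Barron. A better approximation for balls. *Journal of Approximation Theory*, 104:183–203, 2000.

[5] C. Darken, M. Donahue, L. Gurvits, and E. Sontag. Rate of approximation results motivated by robust neural network learning. In *Proc. 6th ACM Conference on Computational Learning Theory*, 1993.

[6] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *Proc. 29th Conference on Learning Theory*, 2016.

[7] P. Erdős and J. Spencer. Imbalances in $k$-colorations. *Networks*, 1:379–385, 1972.

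[8] M. Furst, J. Saxe, and M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17:13–27, 1984.

[9] L. Gurvits and P. Koiran. Approximation and learning of convex superpositions. *Journal of Computer and System Sciences*, 55:161–170, 1997.

[10] A. Iarrobino and V. Kanev. *Power Sums, Gorenstein Algebras, and Determinantal Loci*. Springer, 1999.

[11] L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20:608–613, 1992.

[12] P. Koiran and J. Shawe-Taylor. Techniques in neural learning. NeuroCOLT Technical Report NC-TR-95-036, 1995.

[13] L. Ma, J. Siegel, and J. Xu. Uniform approximation rates and metric entropy of shallow neural networks. *Research in the Mathematical Sciences*, 9, 2022.

[14] Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85:98–109, 1996.

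[15] M. Moeller, S. Stasyuk, and T. Ullrich. High-dimensional sparse trigonometric approximation in the uniform norm and consequences for sampling recovery. arXiv:2407.15965.

[16] J. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[17] J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

[18] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[19] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna. Depth separation beyond radial functions. arXiv:2102.01621.
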